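# Simultaneous versus independent sub-sampling in Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many samples a Newton-type method needs when both the gradient and the Hessian of a $\gamma$-strongly convex finite sum are sub-sampled. The components are convex and $K$-smooth with $L$-Lipschitz Hessians, and the gradient variance is bounded by $\sigma^2$ at the solution only. Each sampled component is evaluated at one point, and the bounds are worst-case over the dimension and the number of components. The task is to reduce the distance to the solution from $R$ to $\varepsilon\le R/8$.

If the Hessian is sampled independently of the gradient and $\kappa=K/\gamma\ge2$, the optimal number of samples is $\Theta(\kappa\ln(R/\varepsilon)+\sigma^2/(\gamma\varepsilon)^2)$, even when the exact Hessian is also given. Curvature then gives no gain over stochastic gradient descent. If the two share one sample, $LR\le K$ and $\kappa_0\ge2$, it is $\Theta(\kappa_0\ln(R/\varepsilon)+LR/\gamma+\sigma^2/(\gamma\varepsilon)^2)$. Here $\kappa_0\le\kappa$ depends only on lower bounds for the curvature of the components. When every component is $\gamma$-strongly convex, the first term drops to $\mathcal O(\ln\ln(R/\varepsilon))$. The linear dependence on $LR/\gamma$ is necessary even for $\sigma=0$, whereas deterministic methods attain the exponent $2/7$.

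**Keywords** Newton-type methods · Sub-sampling · Sample complexity · Lower bounds

**Mathematics Subject Classification** 49M15 · 90C25 · 90C15 · 90C60

## 1 Introduction

We are concerned with the unconstrained problem

$$\min_{\mathbf x\in\mathbb R^p}F(\mathbf x)=\frac1n\sum_{i=1}^nf_i(\mathbf x),\tag{1}$$

where each $f_i$ is convex, $F$ is strongly convex with minimizer $\mathbf x^\star$, and $n$ is too large for a pass over the data. A Newton-type method must then estimate both derivatives of $F$ from random components. It can use one sample for both estimates, or draw two samples independently.

Roosta-Khorasani and Mahoney [17] analyze the second choice. They obtain local rates that do not depend on the problem, but with sample sizes that grow with the condition number. They set the first choice aside because they see no benefit in it, either in theory or in practice [17, Sect. 3.2.2]. This leaves two questions. Can the condition number be removed from the sample sizes too? Does the choice of sampling scheme matter?

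We show that the two questions are linked. Under independent sampling, no algorithm can remove the condition number. Under simultaneous sampling, a regularized Newton iteration removes all dependence on the largest curvature of the components, and its remaining costs are unavoidable.

Sections 1.1–1.5 give the framework, related work, contributions, notation and assumptions. Section 2 examines what one sample achieves under each scheme. Section 3 contains the global and local convergence results, the lower bounds and their combination. Section 4 concludes.

### 1.1 Framework

An algorithm starts at $\mathbf 0$, chooses query points $\mathbf x\in\mathbb R^p$, and outputs a point $\widehat{\mathbf x}$. It may be randomized and adaptive, with unlimited memory and computation. Every call draws fresh independent uniform indices $i,j\in[n]$ and returns one of the following.

**(O.1) Simultaneous sub-sampling:** $f_i(\mathbf x)$, $\nabla f_i(\mathbf x)$ and $\nabla^2f_i(\mathbf x)$.

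**(O.2) Independent sub-sampling:** $f_i(\mathbf x)$, $\nabla f_i(\mathbf x)$ and $\nabla^2f_j(\mathbf x)$, together with the exact $F(\mathbf x)$ and $\nabla^2F(\mathbf x)$.

A sample of size $s$ amounts to $s$ calls at one point. The exact quantities in (O.2) only strengthen the lower bound. They let it cover line search on $F$ and arbitrarily accurate Hessian estimates. In particular, it covers Algorithms 2 and 5 of [17] with sampling with replacement.

Fix the constants of Sect. 1.5. Let $N_{\rm sim}$ be the least $N$ such that, for every $n$ and $p$, some algorithm with at most $N$ calls to (O.1) achieves $\|\widehat{\mathbf x}-\mathbf x^\star\|\le\varepsilon$ with probability at least $2/3$ on every admissible problem. Define $N_{\rm ind}$ in the same way for (O.2).

### 1.2 Related work

Newton methods with sub-sampled gradients and Hessians are analyzed in [6,7,17], with sample sizes that depend on the condition number. Meng et al. [11] treat components with a common minimizer and obtain quadratic convergence through growing samples. Goldshlager, Hu and Lin [8] study natural gradient steps built from a single sample on quadratic models, by relating them to Kaczmarz iterations. Hessian averaging [9,13] keeps the Hessian sample fixed but uses exact gradients.

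Optimal rates for stochastic second-order methods are studied in [1,2] under a variance bound that holds at all points. Such a bound treats the noise at $\mathbf x^\star$ and the noise caused by the distance to $\mathbf x^\star$ alike, and our results depend on separating them. The finite-sum complexities in [18,20] allow full passes and grow with $n$. With exact derivatives, the optimal dependence on $LR/\gamma$ has exponent $2/7$ [3,12].

The closest upper bounds concern other oracles. Stochastic gradient descent attains $\mathcal O(\kappa\ln(R/\varepsilon)+\sigma^2/(\gamma\varepsilon)^2)$ by the arguments of [5,14]. The stochastic proximal point method needs no smoothness constant [4,10], but it minimizes a whole regularized component at every step. Our upper bound combines that analysis with the view of a regularized Newton step as an inexact proximal step [12].

The closest lower bound is that of Woodworth and Srebro [19], who show that rarely sampled curvature prevents acceleration. That obstruction affects both schemes, and it corresponds to our $\kappa_0$ term. Our two main lower bounds hold when every single component determines $\mathbf x^\star$, so they have a different cause. Their proofs use random rotations and change of measure, which are standard tools [15,16].

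### 1.3 Contributions

Put $Q=LR/\gamma$ and $V=\sigma^2/(\gamma\varepsilon)^2$. Table 1 summarizes the results.

**Table 1** Sample complexity, up to absolute constants, for $\varepsilon\le R/8$ and $\kappa\ge2$. The last two rows assume $LR\le K$.

| Sampling | Lower bound | Upper bound | Theorems |
|---|---|---|---|
| Independent | $\kappa\ln\frac R\varepsilon+V$ | $\kappa\ln\frac R\varepsilon+V$ | 1, 3, 5 |
| Simultaneous, $\kappa_0\ge2$ | $\kappa_0\ln\frac R\varepsilon+Q+V$ | $\kappa_0\ln\frac R\varepsilon+Q+V$ | 1, 4, 5 |
| Simultaneous, $\kappa_0=1$ | $Q+V$ | $\ln\ln\frac R\varepsilon+Q+V$ | 2, 4, 5 |

The first row says that independently sampled curvature cannot improve the worst-case complexity of stochastic gradient descent. The other rows do not involve $K$. For strongly convex components with a common minimizer, the gap between the schemes is unbounded in $\kappa$, and the dependence on accuracy falls from $\ln(1/\varepsilon)$ to $\ln\ln(1/\varepsilon)$.

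The main technical result is the lower bound of order $Q$ in Theorem 4. It shows that neither cubic regularization nor acceleration can improve on a plain regularized Newton step in this framework.

### 1.4 Notation

Vectors are bold. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $P_{\mathscr U}$ for the orthogonal projection onto a subspace $\mathscr U$. For a collection $\mathscr S$ of indices, $F_{\mathscr S}$ is the average of the corresponding components. For a query point $\mathbf x$, we write $\mathbf e=\mathbf x-\mathbf x^\star$. Constants hidden in $\mathcal O$ and $\Theta$ are absolute.

### 1.5 Assumptions

Each $f_i$ is twice continuously differentiable, and for all $\mathbf x,\mathbf y$,

$$0\preceq\nabla^2f_i(\mathbf x)\preceq K\mathbb I,\qquad\|\nabla^2f_i(\mathbf x)-\nabla^2f_i(\mathbf y)\|\le L\|\mathbf x-\mathbf y\|.\tag{2a}$$

The Lipschitz condition is imposed here on every component, whereas [17] imposes it only on $F$. Next, for some $0<\gamma\le K_0\le K$, there are twice continuously differentiable functions $\varphi_i$ with

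$$0\preceq\nabla^2\varphi_i\preceq\nabla^2f_i,\qquad\nabla^2\varphi_i\preceq K_0\mathbb I,\qquad\frac1n\sum_i\nabla^2\varphi_i\succeq\gamma\mathbb I\tag{2b}$$

everywhere. The algorithms know the constants but not the $\varphi_i$. Finally,

$$\|\mathbf x^\star\|\le R,\qquad\frac1n\sum_i\|\nabla f_i(\mathbf x^\star)\|^2\le\sigma^2.\tag{2c}$$

Set $\kappa=K/\gamma$, which plays the role of $\kappa_1$ in [17], and $\kappa_0=K_0/\gamma$.

Condition (2b) says that $F$ stays strongly convex when the curvature of every component is cut down to $K_0$. If $F$ is $\gamma$-strongly convex, it holds with $\varphi_i=f_i$ and $\kappa_0=\kappa$. It holds with $\kappa_0=1$ exactly when every $f_i$ is $\gamma$-strongly convex, as for losses with an $\ell_2$ regularizer.

## 2 Sub-sampling

### 2.1 Simultaneous sub-sampling

Consider the update $\mathbf x^+=\mathbf x-\mathbf d$, where $\mathbf d$ solves the regularized Newton system of one component to the accuracy

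$$\big\|(\nabla^2f_i(\mathbf x)+\lambda\mathbb I)\mathbf d-\nabla f_i(\mathbf x)\big\|\le\frac{\gamma}{12(K+\lambda)}\|\nabla f_i(\mathbf x)\|.\tag{3}$$

A stiff component has a large gradient, but its own Hessian cancels the excess. As a result, $\lambda$ need not dominate $K$.

**Lemma 1 (Structural lemma)** *Let (2) hold and let $i$ be uniform in $[n]$. If $\lambda\ge\max\{4K_0,16L\|\mathbf e\|\}$ and $\mathbf d$ satisfies (3), then*

$$\mathbb E\|\mathbf x^+-\mathbf x^\star\|^2\le\Big(1-\frac\gamma{4\lambda}\Big)\|\mathbf e\|^2+\frac{5\sigma^2}{\lambda^2}.\tag{4}$$

*The same bound holds for the gradient step $\mathbf d=\nabla f_i(\mathbf x)/\lambda$ whenever $\lambda\ge2K$.*

*Proof* Write $\mathbf g=\nabla f_i(\mathbf x)$, $H=\nabla^2f_i(\mathbf x)$, $\boldsymbol\eta=\nabla f_i(\mathbf x^\star)$ and $\nu=\|\boldsymbol\eta\|/\lambda$. Define

$$B(\mathbf y)=\varphi_i(\mathbf y)-\varphi_i(\mathbf x^\star)-\langle\nabla\varphi_i(\mathbf x^\star),\mathbf y-\mathbf x^\star\rangle.$$

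First let $\mathbf d$ solve the system exactly, and put $r=\|\mathbf d\|$ and $\mathbf e^+=\mathbf e-\mathbf d$. We claim that

$$\|\mathbf e^+\|^2\le\|\mathbf e\|^2-\frac{B(\mathbf x)}\lambda-\frac{2\langle\boldsymbol\eta,\mathbf e\rangle}\lambda+4\nu^2.\tag{5}$$

Since $\lambda\mathbf d=\mathbf g-H\mathbf d$, (2a) gives $\|\nabla f_i(\mathbf x^+)-\lambda\mathbf d\|\le Lr^2/2$. Convexity of $f_i-\varphi_i$ and of $B$ gives

$$\langle\nabla f_i(\mathbf x^+)-\boldsymbol\eta,\mathbf e^+\rangle\ge\langle\nabla B(\mathbf x^+),\mathbf e^+\rangle\ge B(\mathbf x^+).$$

As $B$ is nonnegative and $K_0$-smooth, $\|\nabla B\|^2\le2K_0B$, and hence $B(\mathbf x)\le2B(\mathbf x^+)+K_0r^2$. Substituting these bounds in $\|\mathbf e^+\|^2=\|\mathbf e\|^2-r^2-2\langle\mathbf d,\mathbf e^+\rangle$ yields

$$\|\mathbf e^+\|^2\le\|\mathbf e\|^2-\frac{B(\mathbf x)}\lambda-\frac{2\langle\boldsymbol\eta,\mathbf e\rangle}\lambda+2\nu r-\Big(1-\frac{K_0+L\|\mathbf e^+\|}\lambda\Big)r^2.$$

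If $L\|\mathbf e^+\|\le\lambda/4$, the last two terms sum to at most $2\nu r-r^2/2\le2\nu^2$, and (5) follows.

Otherwise $\|\mathbf e^+\|>4\|\mathbf e\|$. The identity

$$(H+\lambda\mathbb I)\mathbf e^+=\lambda\mathbf e-\boldsymbol\eta-(\mathbf g-\boldsymbol\eta-H\mathbf e)\tag{6}$$

and the bound $\|\mathbf g-\boldsymbol\eta-H\mathbf e\|\le L\|\mathbf e\|^2/2$ give $\|\mathbf e^+\|\le\frac{33}{32}\|\mathbf e\|+\nu$. Thus $\|\mathbf e\|\le\nu/2$ and $\|\mathbf e^+\|^2\le3\nu^2$. The right side of (5) is at least $3\nu^2$, because $B(\mathbf x)\le K_0\|\mathbf e\|^2/2$. This proves (5).

Now $\mathbb E\boldsymbol\eta=\mathbf 0$ and $\mathbb EB(\mathbf x)\ge\gamma\|\mathbf e\|^2/2$. With $a=\gamma/(8\lambda)\le1/32$, we obtain

$$\mathbb E\|\mathbf e^+\|^2\le(1-4a)\|\mathbf e\|^2+4\sigma^2/\lambda^2.$$

Let $\widetilde{\mathbf d}$ satisfy (3). From $\mathbb E\|\mathbf g\|^2\le2K^2\|\mathbf e\|^2+2\sigma^2$ and $1+1/a\le9\lambda/\gamma$, we get

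$$(1+1/a)\,\mathbb E\|\widetilde{\mathbf d}-\mathbf d\|^2\le a\big(\|\mathbf e\|^2+\sigma^2/\lambda^2\big).$$

Then (4) follows from $\|\mathbf e-\widetilde{\mathbf d}\|^2\le(1+a)\|\mathbf e^+\|^2+(1+1/a)\|\widetilde{\mathbf d}-\mathbf d\|^2$.

For the gradient step, co-coercivity gives $\|\mathbf g\|^2\le2K\langle\mathbf g-\boldsymbol\eta,\mathbf e\rangle+2\|\boldsymbol\eta\|^2$, and $\langle\mathbf g-\boldsymbol\eta,\mathbf e\rangle\ge B(\mathbf x)$. Expanding $\|\mathbf e-\mathbf g/\lambda\|^2$ gives (5), and hence (4). ∎

### 2.2 Independent sub-sampling

Without its own Hessian, a sampled gradient may reveal very little. The next lemma measures this by the part of $\mathbf x^\star$ that is orthogonal to everything observed.

**Lemma 2 (Information in sampled gradients)** *Let $\mathbf x^\star$ be uniform on the sphere of radius $R$ in $\mathbb R^p$, with $p\ge100(N+1)$. Suppose that a call at $\mathbf x$ returns a vector $\mathbf g$ and the numbers $\langle\mathbf x,\mathbf x^\star\rangle$ and $\langle\mathbf g,\mathbf x^\star\rangle$. Let $\widehat{\mathbf x}$ be any output after $N$ calls.*

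*(i) Let $\kappa\ge2$ and $\mathbf g=\gamma(\mathbb I+(\kappa-1)\Pi)\mathbf e$, where $\Pi$ is a fresh uniformly random orthogonal projection of rank $k=p/\lceil\kappa\rceil\ge4$. Then*
$$\Pr(\|\widehat{\mathbf x}-\mathbf x^\star\|\le\varepsilon)\le1.1\,(\varepsilon/R)^2\exp(224N/\kappa).$$

*(ii) Let $\sigma>0$ and $\mathbf g=\gamma\mathbf e+\sigma\mathbf u$, where $\mathbf u$ is a fresh uniform unit vector. Then*
$$\Pr(\|\widehat{\mathbf x}-\mathbf x^\star\|\le\varepsilon)\le1.1\,(\varepsilon^2/R^2+4N/V).$$

*Proof* Treat $\widehat{\mathbf x}$ as a final query with no gradient. Let $\mathscr V$ be the span of the queries and gradients so far, and $D=\dim\mathscr V^\perp$. Throughout, $D-3\ge p/2$. Put $\mathbf y=P_{\mathscr V^\perp}\mathbf x^\star$ and $r=\|\mathbf y\|$. The history determines $P_{\mathscr V}\mathbf x^\star$ and $r$.

By induction, $\mathbf y$ is conditionally uniform on the sphere of radius $r$ in $\mathscr V^\perp$. A query reveals at most one coordinate of $\mathbf y$, which preserves this property. Once $\mathbf x\in\mathscr V$, the conditional law of $(\mathbf y,\mathbf g)$ is invariant under orthogonal maps that fix $\mathscr V$ pointwise. Revealing $\mathbf g$ and $\langle\mathbf g,\mathbf y\rangle$ therefore preserves it too.

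We track $r^{-2}$. Adding a query direction multiplies its expectation by $1+1/(D-3)\le1+2/p$. Adding $\mathbf g$ changes $r$ to $r_+$, where

$$\frac{r^2}{r_+^2}=1+\frac{\langle\mathbf g,\mathbf y/r\rangle^2}{\|P_{\mathscr U}\mathbf g\|^2},\qquad\mathscr U=\mathscr V^\perp\cap\mathbf y^\perp.\tag{7}$$

Here $\mathscr U\perp\mathbf e$, $\dim\mathscr U=D-1$ and $\langle\mathbf e,\mathbf y/r\rangle=-r$. Let $\mathbf u$ be a uniform unit vector in $\mathbb R^p$ or in $\mathbf e^\perp$. Writing it as a normalized Gaussian vector gives

$$\mathbb E\frac1{\|P_{\mathscr U}\mathbf u\|^2}\le\frac{p-2}{D-3}\le2,\qquad\mathbb E\frac{\langle\mathbf u,\mathbf y/r\rangle^2}{\|P_{\mathscr U}\mathbf u\|^2}\le\frac1{D-3}\le\frac2p.\tag{8}$$

In case (i), $\Pi\mathbf e=b\mathbf e+\sqrt{b(1-b)}\,\|\mathbf e\|\mathbf u$, where $b\sim\mathrm{Beta}(k/2,(p-k)/2)$ and $\mathbf u$ is an independent uniform unit vector in $\mathbf e^\perp$. Hence $\mathbf g/\gamma=\alpha\mathbf e+\beta\|\mathbf e\|\mathbf u$, with $\alpha=1+(\kappa-1)b$ and $\beta=(\kappa-1)\sqrt{b(1-b)}$. The moments of the Beta law give

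$$\mathbb E\frac{\alpha^2}{\beta^2}\le\frac2{(\kappa-1)^2}\Big(\frac{p-2}{k-2}+\frac{p-2}{p-k-2}\Big)+\frac{2k}{p-k-2}\le\frac{8\lceil\kappa\rceil}{(\kappa-1)^2}+\frac8\kappa\le\frac{56}\kappa.$$

Since $r\le\|\mathbf e\|$, (7) and (8) imply $\mathbb E[r^2/r_+^2]\le1+224/\kappa+4/p$. As $\exp(6(N+1)/p)\le1.1$, the final radius satisfies $\mathbb Er^{-2}\le1.1R^{-2}\exp(224N/\kappa)$.

In case (ii), (7) and (8) give $\mathbb Er_+^{-2}\le(1+4/p)r^{-2}+4\gamma^2/\sigma^2$. The final radius then satisfies $\mathbb Er^{-2}\le1.1(R^{-2}+4N\gamma^2/\sigma^2)$.

In both cases $\|\widehat{\mathbf x}-\mathbf x^\star\|\ge r$, and Markov's inequality completes the proof. ∎

## 3 Convergence results

### 3.1 Global convergence

Algorithm 1 uses one component per iteration. Its regularization falls as the iterates approach $\mathbf x^\star$, and rises again when the noise at $\mathbf x^\star$ dominates.

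> **Algorithm 1** Newton's method with simultaneous sub-sampling
>
> 1. Set $\mathbf x=\mathbf 0$, $\varepsilon_j=4^{-j}R$ and $J=\lceil\log_4(4R/\varepsilon)\rceil$.
> 2. For $j=0,\dots,J-1$:
>    - Set $\lambda_j=\max\{4K_0,\ 2^{6-j}LR,\ 640\sigma^2/(\gamma\varepsilon_j^2)\}$ and $T_j=\lceil16\lambda_j/\gamma\rceil$.
>    - Repeat $T_j$ times: draw $i$, find $\mathbf d$ satisfying (3) with $\lambda_j$, and set $\mathbf x\leftarrow\mathbf x-\mathbf d$.
> 3. Return $\mathbf x$.

**Theorem 1 (Global convergence of Algorithm 1)** *Let (2) hold and $0<\varepsilon\le R$. With probability at least $3/4$, Algorithm 1 returns a point within $\varepsilon$ of $\mathbf x^\star$. Its number of calls to (O.1) is*

$$\mathcal O\big(\kappa_0\ln(4R/\varepsilon)+Q+V\big).$$

*The accuracy guarantee remains valid if any of the stages instead uses gradient steps with $\lambda_j=\max\{2K,\,640\sigma^2/(\gamma\varepsilon_j^2)\}$ and the corresponding $T_j$.*

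*Proof* Let $R_j=2^{2-j}R$, and let $\mathbf e_t$ be the error before step $t$. Say that an exit occurs at a step $t$ of stage $j$ if $\|\mathbf e_t\|>R_j$. At any other step Lemma 1 applies, since $16LR_j=2^{6-j}LR$.

Let $Y_t=\|\mathbf e_t\|^2$ if no exit occurred before step $t$, and $Y_t=0$ otherwise. Let $\pi_t$ be the probability that the first exit occurs at step $t$. By (4),

$$\mathbb EY_{t+1}\le\Big(1-\frac\gamma{4\lambda_j}\Big)\big(\mathbb EY_t-R_j^2\pi_t\big)+\frac{5\sigma^2}{\lambda_j^2},\tag{9}$$

where the second bracket is nonnegative.

Suppose that $\mathbb EY_t\le\varepsilon_j^2$ at the start of stage $j$, as is true for $j=0$. At the end of the stage, (9) gives

$$\mathbb EY_t\le\exp(-4)\,\varepsilon_j^2+\frac{20\sigma^2}{\gamma\lambda_j}\le\frac{\varepsilon_j^2}{16}=\varepsilon_{j+1}^2.$$

Dropping the contraction factor in (9) and summing over the stage gives

$$R_j^2\sum_t\pi_t\le\varepsilon_j^2+5\sigma^2T_j/\lambda_j^2\le2\varepsilon_j^2.$$

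The probability of any exit is thus at most $\sum_j4^{-j}/8=1/6$. Since $\varepsilon_J\le\varepsilon/4$, the final $Y_t$ exceeds $\varepsilon^2$ with probability at most $1/16$. These two probabilities sum to less than $1/4$.

Finally, $T_j\le17\lambda_j/\gamma$, and the last two entries in the definition of $\lambda_j$ form geometric series. ∎

### 3.2 Local convergence

The local analysis in [17] requires the sampled Hessian to approximate $\nabla^2F$ from both sides. With a common sample, a lower bound is enough, and the recursion has no linear term.

**Theorem 2 (Quadratic convergence)** *Let (2) hold, let $\nabla^2F_{\mathscr S}(\mathbf x)\succeq\gamma\mathbb I$, and put $\mathbf x^+=\mathbf x-[\nabla^2F_{\mathscr S}(\mathbf x)]^{-1}\nabla F_{\mathscr S}(\mathbf x)$. Then*

$$\|\mathbf x^+-\mathbf x^\star\|\le\frac L{2\gamma}\|\mathbf x-\mathbf x^\star\|^2+\frac{\|\nabla F_{\mathscr S}(\mathbf x^\star)\|}\gamma.\tag{10}$$

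*Consequently, if $\kappa_0=1$ and $\varepsilon\le R/8$, then $N_{\rm sim}=\mathcal O(\ln\ln(R/\varepsilon)+Q+V)$.*

*Proof* Identity (6), applied to $F_{\mathscr S}$ with $\lambda=0$, gives (10).

Let $\kappa_0=1$, so that (10) holds for every sample. Put $r_0=\min\{R,\gamma/(2L)\}$. Algorithm 1 reaches accuracy $\max\{r_0,\varepsilon\}$ with $\mathcal O(1+Q+V)$ calls, so we may assume $\varepsilon<r_0$.

Let $r_j=2^{1-2^j}r_0$, so that $Lr_j^2/(2\gamma)\le r_{j+1}/2$. Let $M=\mathcal O(\ln\ln(R/\varepsilon))$ be the first index with $r_M\le\varepsilon$, and put $\tilde r_j=\max\{r_j,\varepsilon\}$. For $j=1,\dots,M$, take one Newton step with a sample of size

$$s_j=1+\big\lfloor96\cdot2^{M-j}\sigma^2/(\gamma\tilde r_j)^2\big\rfloor.$$

We have $\mathbb E\|\nabla F_{\mathscr S}(\mathbf x^\star)\|^2\le\sigma^2/s_j$. Hence the last term of (10) exceeds $\tilde r_j/2$ with probability at most $2^{j-M}/24$. If Algorithm 1 succeeds and none of these events occurs, the error after step $j$ is at most $\tilde r_j$. The total failure probability is at most $1/4+1/12=1/3$. Since $\tilde r_j\ge2^{M-1-j}\varepsilon$, we get $\sum_js_j=M+\mathcal O(V)$. ∎

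When $\kappa_0=1$ and $\sigma=0$, (10) gives local Q-quadratic convergence with one sample per iteration, however large $\kappa$ is.

### 3.3 Lower bounds

Each proof below bounds the success probability on a random problem. By averaging, every algorithm then has a fixed admissible problem on which it does no better.

#### 3.3.1 Independent sub-sampling

**Theorem 3 (The condition number is necessary)** *If $\kappa\ge2$ and $\varepsilon\le R/8$, then*
$$N_{\rm ind}>\frac\kappa{224}\ln\frac R\varepsilon.$$
*This holds already for quadratic, $\gamma$-strongly convex components with a common minimizer, in dimension $p=\mathcal O(\kappa\ln(R/\varepsilon))$.*

*Proof* Let $N\le(\kappa/224)\ln(R/\varepsilon)$. Take $p=k\lceil\kappa\rceil$ with the least $k\ge4$ for which $p\ge100(N+1)$. Draw $M=20(N+1)^2$ independent, uniformly random decompositions of $\mathbb R^p$ into $\lceil\kappa\rceil$ orthogonal subspaces of dimension $k$. Let $\Pi_1,\dots,\Pi_n$ be all the corresponding projections. Draw $\mathbf x^\star$ uniformly from the sphere of radius $R$, and set

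$$f_i(\mathbf x)=\frac\gamma2\|\mathbf e\|^2+\frac{K-\gamma}2\|\Pi_i\mathbf e\|^2.$$

Then (2) holds with $K_0=\gamma$ and $L=\sigma=0$. Moreover, $\nabla^2F$ is a fixed multiple of $\mathbb I$.

With probability at least $0.9$, the $2N$ sampled indices belong to distinct decompositions. Given this event, their projections are independent and uniform. The sampled Hessians are then independent of $\mathbf x^\star$ and of the projections used in the gradients, so they count as internal randomness.

With $\mathbf g=\nabla f_i(\mathbf x)$, the values $f_i(\mathbf x)=\langle\mathbf g,\mathbf e\rangle/2$ and $F(\mathbf x)$ are determined by the data in Lemma 2(i). The success probability is therefore at most $0.1+1.1\varepsilon/R<2/3$. ∎

On these problems, one Newton step with (O.1) returns $\mathbf x^\star$ exactly.

#### 3.3.2 Simultaneous sub-sampling

**Theorem 4 (No acceleration)** *There is an absolute constant $c>0$ such that $N_{\rm sim}\ge c\min\{\kappa,Q\}$ for all $\varepsilon\le R/4$. This holds already for $\gamma$-strongly convex components with a common minimizer.*

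The minimizer will lie along a hidden unit vector $\boldsymbol\theta$. Near a typical query, a component will imitate, to second order, a function of a single linear form $\langle\mathbf v,\mathbf x\rangle/\rho$. Here $\mathbf v$ has correlation only about $\rho$ with $\boldsymbol\theta$, so about $\rho^{-2}$ samples are needed to find $\boldsymbol\theta$. A true function of this linear form would have third derivative of order $\rho^{-3}$. The imitation needs only order $\rho^{-2}$, and it leaves room to place the minimizer along $\boldsymbol\theta$.

*Proof* **Step 1: a convex function of two variables.** Let

$$h(t)=-t+\frac{t^2}2-\frac{t^3}{60}+\frac{t^4}{24},\qquad\Psi_0(t,w)=h(t)+h'(t)w+\frac12h''(t)w^2.$$

Note that $h''>0$. We consider functions of the form

$$\Phi(t,w)=a(t)+\frac{(w+m(t))^2}{2\ell(t)},\qquad\ell>0.\tag{11}$$

With $y=(w+m)/\ell$, differentiation gives $\Phi_{ww}=1/\ell$ and

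$$\Phi_{tt}-\frac{\Phi_{tw}^2}{\Phi_{ww}}=a''+m''y-\frac12\ell''y^2.\tag{12}$$

The function $t^2/2+\Psi_0$ has the form (11) with

$$\ell_0=\frac1{h''},\qquad m_0=\frac{h'}{h''},\qquad a_0=\frac{t^2}2+h-\frac{(h')^2}{2h''}.$$

At $t=0$ we have $\ell_0=1$, $\ell_0'=1/10$, $m_0=-1$, $m_0'=9/10$ and $a_0'=-1/20$. There, (12) equals $1.59+1.08y+0.49y^2$, whose minimum exceeds $0.99$. By continuity of the coefficients, it is at least $1/2$ for all $y$ and all $|t|\le2\delta$, provided that $\delta\le1/4$ is small.

Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\delta,\delta]$ and to $0$ outside $[-2\delta,2\delta]$. Give $\ell,m,a$ the same values and first derivatives at $0$ as $\ell_0,m_0,a_0$, and define them by

$$\ell''=\omega\ell_0'',\qquad m''=\omega m_0'',\qquad a''=\omega a_0''+(1-\omega)b,$$

where the constant $b$ is chosen next.

As $\delta\to0$, the functions $\ell$ and $m$ tend to $1+t/10$ and $-1+9t/10$ in $C^1[-5,5]$. Hence $m$ has a root $t^\star$ that tends to $10/9$. Choose $b$ so that $a'(t^\star)=0$. Then $b\to9/200$.

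Fix an absolute $\delta$ so small that $\ell\ge1/4$ on $[-5,5]$, $t^\star\in[1,1.2]$ and $b\ge1/25$. For these $\ell,m,a$, expression (12) is at least $\omega/2+(1-\omega)b\ge1/25$. The resulting $\Phi$ has three properties:

- $\Phi-t^2/50$ is convex on $[-5,5]\times\mathbb R$;
- $\Phi=t^2/2+\Psi_0$ for $|t|\le\delta$;
- $\nabla\Phi(t^\star,0)=\mathbf 0$.

**Step 2: the components.** Fix $\rho\in(0,1]$. Let $\boldsymbol\theta$ be a uniform unit vector in $\mathbb R^p$, shared by all components. Each component has its own $\boldsymbol\zeta\sim\mathcal N(\mathbf 0,\mathbb I/p)$ and its own independent random quadratic

$$q(\mathbf x)=z_0+\langle\mathbf z,\mathbf x\rangle+\langle Z\mathbf x,\mathbf x\rangle,$$

with $Z$ symmetric. We give quadratics the Euclidean norm $(z_0^2+\|\mathbf z\|^2+\|Z\|_F^2)^{1/2}$, and take $\sqrt p\,q$ to be standard Gaussian in this space. The event

$$\max\{\|\boldsymbol\zeta\|,|z_0|,\|\mathbf z\|,\|Z\|\}\le2\tag{13}$$

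has probability tending to $1$ as $p\to\infty$, since $\|Z\|\to\sqrt2$ in probability. Put

$$\boldsymbol\xi=P_{\boldsymbol\theta^\perp}\boldsymbol\zeta,\qquad t=\langle\boldsymbol\theta,\mathbf x\rangle,\qquad w=\langle\boldsymbol\xi,\mathbf x\rangle/\rho.$$

Let $\chi$ be a smooth radial cutoff, equal to $1$ for $\|\mathbf x\|\le3$ and to $0$ for $\|\mathbf x\|\ge4$. Let $W(\mathbf x)=W_0(\|\mathbf x\|)$, where $W_0$ is smooth and convex, vanishes on $[0,2]$, and has $W_0''=1$ on $[2.5,\infty)$. Then $W$ is convex, its second and third derivatives are bounded, and $\nabla^2W\succeq\mathbb I/8$ for $3\le\|\mathbf x\|\le4$. Define

$$\Psi(\mathbf x)=\Phi(t,w)-\frac{t^2}2+\tau\omega(t)q(\mathbf x),\qquad f=\frac12\|\cdot\|^2+\chi\Psi+C_1\rho^{-2}W.\tag{14}$$

Assume (13). On the ball of radius $4$, the Hessian of $\omega(t)q$ is bounded by an absolute constant. Fix an absolute $\tau>0$ for which $\tau\omega(t)q$ has Hessian norm at most $1/50$ there. For $\|\mathbf x\|\le3$, Step 1 gives

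$$\nabla^2f\succeq\tfrac1{25}\boldsymbol\theta\boldsymbol\theta^T+(\mathbb I-\boldsymbol\theta\boldsymbol\theta^T)-\tfrac1{50}\mathbb I\succeq\tfrac1{50}\mathbb I.$$

The function $\Phi$ is quadratic in $w$, with coefficients that are smooth in $t$. Hence all derivatives of $\chi\Psi$ up to order three are $\mathcal O(\rho^{-2})$ in operator norm, uniformly in $p$. A large absolute $C_1$ therefore ensures $\nabla^2f\succeq\mathbb I$ for $\|\mathbf x\|\ge3$.

So $f$ is $\frac1{50}$-strongly convex, and its gradient and Hessian are $C_2\rho^{-2}$-Lipschitz for an absolute $C_2$. Near $t^\star\boldsymbol\theta$ we have $\chi=1$ and $W=\omega(t)=0$, and at that point $w=0$. Thus $\nabla f(t^\star\boldsymbol\theta)=\mathbf 0$.

Given $\boldsymbol\theta$, let $f_1,\dots,f_n$ be independent copies of $f$ conditioned on (13). They all have the minimizer $\mathbf x^\star=t^\star\boldsymbol\theta$.

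**Step 3: two idealized experiments.** Fix an algorithm that makes $N$ calls. The answers for $\|\mathbf x\|\ge4$ are known in advance, so we may assume that all queries have norm less than $4$. Let $T_{\mathbf x}$ denote the second-order Taylor polynomial at $\mathbf x$. Regard $\Psi_0$ as a function on $\mathbb R^p$ through $t$ and $w$, and put $h_{\mathbf v}=h(\langle\mathbf v,\cdot\rangle/\rho)$.

In both experiments, a call at $\mathbf x$ draws a fresh unconditioned pair $(\boldsymbol\zeta,q)$ and returns a vector $\mathbf v$ and a quadratic $G$:

$$\begin{aligned}\mathbb P_1:&\quad\mathbf v=\rho\boldsymbol\theta+\boldsymbol\zeta,&G&=T_{\mathbf x}\Psi_0+\tau q;\\ \mathbb P_0:&\quad\mathbf v=\boldsymbol\zeta,&G&=T_{\mathbf x}h_{\mathbf v}+\tau q.\end{aligned}$$

The algorithm is given the value, gradient and Hessian at $\mathbf x$ of the function (14), with $G$ in place of $\Psi$.

Let $\mathscr E$ be the event that some query or the output has norm less than $4$ and inner product with $\boldsymbol\theta$ at least $\delta$ in absolute value. If $|\langle\boldsymbol\theta,\mathbf x\rangle|<\delta$, then $\Psi=\Psi_0+\tau q$ near $\mathbf x$. So the true run can be coupled with $\mathbb P_1$ until $\mathscr E$ occurs, an index repeats, or (13) fails. An output within $1/2$ of $\mathbf x^\star$ itself triggers $\mathscr E$. Hence, as $n,p\to\infty$,

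$$\Pr(\|\widehat{\mathbf x}-\mathbf x^\star\|\le1/2)\le\mathbb P_1(\mathscr E)+o(1).\tag{15}$$

**Step 4: the information in one call.** Condition on $\boldsymbol\theta$ and the past. The Kullback–Leibler divergence between the two laws of $(\mathbf v,G)$ equals

$$\frac{p\rho^2}2+\frac p{2\tau^2}\,\mathbb E_1\big\|T_{\mathbf x}(h_{\mathbf v}-\Psi_0)\big\|^2.\tag{16}$$

Put $s=\langle\boldsymbol\zeta,\boldsymbol\theta\rangle$. Under $\mathbb P_1$,

$$h_{\mathbf v}-\Psi_0=\big[h(t+w+st/\rho)-h(t+w)\big]+\tfrac16h'''(t)w^3+\tfrac1{24}w^4.$$

Every monomial of this polynomial is divisible by $s$ or by $w^3$. Its value, gradient and Hessian at $\mathbf x$ are therefore sums of boundedly many terms. Each term is a monomial in $(t,w,s)$ with a factor $s$ or $w$, times a tensor product of at most two of the vectors $\boldsymbol\theta,\boldsymbol\xi$. The coefficients depend only on $\rho$.

At the query point, $|t|\le4$, while $s$ and $w$ are centered Gaussians with variance at most $16/(\rho^2p)$. Every moment of $\|\boldsymbol\xi\|$ is bounded uniformly in $p$. By Hölder's inequality and $\|\mathbf x\|\le4$, the second term of (16) is at most a constant $C(\rho)$ independent of $p$. The chain rule then gives

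$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le N\big(p\rho^2/2+C(\rho)\big).$$

Under $\mathbb P_0$, the run is independent of $\boldsymbol\theta$. Concentration on the sphere gives $\mathbb P_0(\mathscr E)\le2(N+1)\exp(-p\delta^2/32)$. The data processing inequality gives

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge\mathbb P_1(\mathscr E)\ln\frac1{\mathbb P_0(\mathscr E)}-\ln2.$$

Consequently $\mathbb P_1(\mathscr E)\le16N\rho^2/\delta^2+o(1)$, uniformly over algorithms. If $N\le\delta^2/(64\rho^2)$, the probability in (15) is below $1/3$ for large $n$ and $p$.

**Step 5: scaling.** Replace each $f_i$ by $50\gamma(R/2)^2f_i(2\mathbf x/R)$, and choose

$$\rho^{-2}=\frac{\min\{\kappa,Q\}}{100C_2}.$$

Then (2) holds with $K_0=\gamma$ and $\sigma=0$, and the radius $1/2$ in (15) becomes $R/4$. This proves the theorem when $\min\{\kappa,Q\}\ge100C_2$. In the remaining case it suffices that $N_{\rm sim}\ge1$. ∎

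#### 3.3.3 Statistical limits

The remaining two terms are of a familiar kind [15,19]. We verify them for the present oracles.

**Theorem 5 (Statistical lower bounds)** *Let $\varepsilon\le R/8$. Then $N_{\rm sim}$ and $N_{\rm ind}$ are both at least $V/16$. If $\kappa_0\ge2$, then $N_{\rm sim}>(\kappa_0/4)\ln(R/\varepsilon)$.*

*Proof* Let $\sigma>0$ and $N\le V/16$, and draw $\mathbf x^\star$ as in Lemma 2. Take $20(N+1)^2$ independent uniform unit vectors $\mathbf u$. For each, include the two components $\frac\gamma2\|\mathbf e\|^2\pm\sigma\langle\mathbf u,\mathbf e\rangle$. All Hessians equal $\gamma\mathbb I$, and all function values are determined by the data in Lemma 2(ii). With probability at least $0.9$, no pair is sampled twice. The success probability is thus at most $0.1+1.1(1/64+1/4)<2/3$.

For the second claim, let $k=\lfloor\kappa_0\rfloor$ and draw $\mathbf x^\star$ uniformly from $\{\pm R/\sqrt p\}^p$. For $i\in[k]^p$, set

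$$f_i(\mathbf x)=\varphi_i(\mathbf x)=\frac{k\gamma}2\sum_{l:\,i_l=1}(x_l-x_l^\star)^2.$$

Then (2) holds. Let $N\le(\kappa_0/4)\ln(R/\varepsilon)$. Each coordinate is missed by all $N$ samples independently, with probability $(1-1/k)^N\ge\exp(-2N/k)\ge\varepsilon/R$. Given the whole run, the missed coordinates of $\mathbf x^\star$ have independent uniform signs. By the law of large numbers, the squared error is at least $R\varepsilon/3>\varepsilon^2$ with probability tending to $1$ as $p\to\infty$. ∎

### 3.4 Putting it all together

**Theorem 6 (Optimal sample complexities)** *Consider the problems satisfying (2), with $\kappa\ge2$ and $\varepsilon\le R/8$.*

*(i) For all $\kappa_0$ and $L$,*
$$N_{\rm ind}=\Theta\Big(\kappa\ln\frac R\varepsilon+\frac{\sigma^2}{\gamma^2\varepsilon^2}\Big).$$

*(ii) If $LR\le K$ and $\kappa_0\ge2$, then*
$$N_{\rm sim}=\Theta\Big(\kappa_0\ln\frac R\varepsilon+\frac{LR}\gamma+\frac{\sigma^2}{\gamma^2\varepsilon^2}\Big).$$

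*(iii) If $LR\le K$ and $\kappa_0=1$, then $N_{\rm sim}$ lies between constant multiples of $Q+V$ and $\ln\ln(R/\varepsilon)+Q+V$.*

*(iv) If $LR>K$ and $\kappa_0\ge2$, the lower bound in (ii) holds with $\kappa$ in place of $LR/\gamma$, and the upper bound holds with $\kappa(1+\ln(LR/K))$ in its place.*

*Proof* The lower bounds follow by taking the largest of the applicable bounds in Theorems 3–5. The upper bounds in (ii) and (iii) are Theorems 1 and 2. For (i), use gradient steps in every stage of Algorithm 1. For (iv), use them in the stages with $2^{-j}LR>K$. There are $\mathcal O(1+\ln(LR/K))$ such stages, and the terms $2^{-j}Q$ of the other stages sum to at most $2\kappa$. ∎

Theorem 6 also shows where the assessment in [17] is correct. If $\kappa_0$ is comparable to $\kappa$, or if $V\ge\kappa\ln(R/\varepsilon)$, the bounds in (i) and (ii) have the same order. The schemes separate when $\kappa_0\ll\kappa$ and $Q+V\ll\kappa\ln(R/\varepsilon)$.

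### 3.5 Comparison of computational complexities

The gain persists if Hessians are accessed only through products with vectors, each charged like one component gradient as in [17, Sect. 3.4]. The matrix in (3) has condition number at most $1+K/\lambda$. The conjugate gradient method therefore meets (3) after

$$\mathcal O\Big(\sqrt{1+K/\lambda}\,\ln\frac{K+\lambda}\gamma\Big)$$

products with the Hessian of one component. Summing over the stages of Algorithm 1 gives Table 2.

**Table 2** Total number of component gradients and Hessian-vector products, for $\kappa\ge2$, $LR\le K$ and $\varepsilon\le R/8$. Each call to (O.2) is charged one unit, and $\tilde{\mathcal O}$ hides a factor $\ln(\kappa+V)$.

| Method | Cost |
|---|---|
| Any method using (O.2) | $\Omega\big(\kappa\ln\frac R\varepsilon+V\big)$ |
| Algorithm 1 with conjugate gradients | $\tilde{\mathcal O}\big(\sqrt{\kappa\kappa_0}\ln\frac R\varepsilon+\sqrt{\kappa Q}+\sqrt{\kappa V}+V\big)$ |

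For bounded $\kappa_0$, $Q$ and $V$, the dependence on the condition number falls from $\kappa$ to $\sqrt\kappa\ln\kappa$.

## 4 Conclusions and further thoughts

When the gradient is exact, the purpose of a sampled Hessian is to approximate $\nabla^2F$. When the gradient is sampled too, even the exact $\nabla^2F$ does not reduce the worst-case number of samples. What helps is the Hessian of the component that supplied the gradient, because it removes the part of the sampling error that is linear in the distance to the solution.

The results have three limits.

1. The lower bounds use large $n$ and $p$, and do not describe small problems.
2. They concern one evaluation point per sampled component. If components can be queried again, the complexities can be smaller. For $\kappa_0=1$ and $\sigma=0$, for instance, one can minimize a single component by a deterministic method.
3. Gaps remain in parts (iii) and (iv) of Theorem 6, and we give no matching bounds for $1<\kappa_0<2$.

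It is also open whether the operation count of Algorithm 1 in Table 2 is optimal.
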